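# Constrained stochastic LQ control with regime switching is undecidable for a scalar state with a target and for a planar state

Claude

*Autonomous unpublished manuscript*

Hu, Shi and Xu solved the cone-constrained stochastic linear-quadratic (LQ) problem on infinite time horizon with regime switching and a scalar state. For constant coefficients, their solution is a finite system of algebraic Riccati equations. We show that no effective algebraic solution exists once the state has a regime-dependent target, or has dimension two. For every recursively enumerable set $S$ we construct a stable scalar tracking problem with rational constant coefficients, one Brownian motion, one nonnegative control and an observed, reducible Markov chain. Only the rates out of the initial regime depend on a positive integer $a$. From any positive initial state, it is optimal to apply no control before the first switch if and only if $a\notin S$. Hence equality of optimal values is undecidable for scalar tracking problems and for homogeneous planar problems. We give an application to index tracking without short selling.

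## 1 Introduction

LQ theory reduces a control problem to a Riccati equation. On infinite time horizon with constant coefficients this equation is algebraic, so exact questions about the optimal value can be settled by Tarski's algorithm [17].

Li, Zhou and Ait Rami [10] treated unconstrained problems with Markovian jumps by coupled algebraic Riccati equations. For a scalar state and a cone constraint, Hu and Zhou [8] introduced two extended Riccati equations, one for each sign of the state, and Chen and Zhou [4] treated the infinite horizon. Hu, Shi and Xu added regime switching, first on finite horizon [5] and then on infinite horizon [6]. They also solved the non-homogeneous problem on finite horizon, without constraints [7].

The method of [6] needs a scalar state and a homogeneous cost. The tracking problem in [6, Section 6] fits because its target grows at the interest rate and can be subtracted from the wealth. Higher state dimension is the first open direction listed in [6, Section 7].

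Undecidability is known for several nonlinear control problems; see Blondel and Tsitsiklis [3]. Recent examples concern the stability of constrained model predictive control (Löfberg [11]) and the stationarity of rectified Hawkes processes (Baeumer and Kresin [1]). The closest work we know on optimal control of fully observed Markov models is by Majumdar, Salamati and Soudjani [12] and by Piribauer and Baier [15]. They embed linear dynamics in Markov decision processes and obtain reductions from Skolem-type problems (see [2]), rather than undecidability. We know of no earlier undecidability result for a stable, strictly convex, fully observed LQ problem with one or two state variables.

We prove such a result for the state equation of [6], with constant coefficients satisfying all the assumptions of that paper. The only change is that the cost measures the distance to a target, which is nonzero in just three absorbing regimes. There are three contributions.

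1. We show that exact questions about this scalar problem are undecidable, with a fixed number of regimes. The target can be regarded as a second state variable, so the bound "dimension one" in [6] is optimal for effective algebraic solvability.
2. We encode Hilbert's tenth problem in functions of one variable, using polynomials, sinusoids, one layer of positive parts and stable linear filters. Richardson [16] and Laczkovich [9] obtained related results using nested functions, which are not available here.
3. We show that all these functions occur in the asymptotics of value functions. The logarithm of the state acts as time, the Markov chain acts as a filter, and the constraint $u\ge0$ takes positive parts.

Section 2 states the problem and the main theorem. Section 3 contains the arithmetic construction, and Section 4 realizes it by value functions. Section 5 proves the main theorem. Section 6 treats index tracking, and Section 7 discusses limitations.

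## 2 Problem formulation

Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent time-homogeneous Markov chain on $\mathcal M=\{0,1,\dots,\ell\}$ with generator $(q_{ij})$. Predictability refers to the augmented filtration generated by $W$ and $\alpha$.

### Notation

We write $x^\pm=\max\{\pm x,0\}$, $\partial$ for differentiation, $\top$ for transposition and $\|y\|$ for the distance from $y$ to $\mathbb Z$. The letter $c$ denotes a constant that may change from line to line.

The state is scalar:
$$dX=[A(\alpha_t)X+B(\alpha_t)u]\,dt+[C(\alpha_t)X+D(\alpha_t)u]\,dW,\qquad X(0)=x,\quad \alpha_0=i. \tag{2.1}$$
A control is admissible if it is predictable, nonnegative and $\mathbb E\int_0^\infty e^{-2t}u^2dt<\infty$. The problem is to find
$$V(x,i)=\inf_u\ \mathbb E\int_0^\infty e^{-2t}\big[(X-d(\alpha_t))^2+u^2\big]dt. \tag{2.2}$$

**Assumption 1.** All $q_{ij}$, $A(i)$, $B(i)$, $C(i)$, $D(i)$, $d(i)$ are rational, and $2A(i)+C(i)^2\le0$.

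In the variables $e^{-t}X$ and $e^{-t}u$, this is the undiscounted problem of [6] with drift coefficient $A-1$, cone $\mathbb R_+$, unit weights and an added target $d(\alpha_t)e^{-t}$. Assumptions 1–3 of [6] hold. If $D\equiv1$, its Assumption 4 holds too.

By [6, Remark 2.1], $X$ is a bounded linear function of $(x,u)$ in the discounted $L^2$ norms. The cost is therefore continuous and jointly convex in $(x,u)$, and uniformly convex in $u$. So there is a unique optimal control, and it depends continuously on $x$. Moreover, $V(\cdot,i)$ is convex, nonnegative and of at most quadratic growth.

We use the dynamic programming principle at an almost surely finite exit time $\tau$ of the chain from a set of regimes:
$$V(x,i)=\inf_u\mathbb E\Big[\int_0^\tau e^{-2t}\big[(X-d(\alpha_t))^2+u^2\big]dt+e^{-2\tau}V(X(\tau),\alpha_\tau)\Big]. \tag{2.3}$$
It follows by conditioning at $\tau$ and concatenating with optimal controls. The optimal control attains this infimum.

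**Remark 2.1.** Suppose $d\equiv0$. By [6, Remark 3.3 and Theorems 4.5–4.6], $V(x,i)=P_1(i)(x^+)^2+P_2(i)(x^-)^2$, where $P_1$ and $P_2$ are the unique nonnegative solutions of
$$(2A+C^2-2)P(i)+1-\frac{P(i)^2\,[(B+DC)^{\mp}]^2}{1+D^2P(i)}+\sum_jq_{ij}P(j)=0,\qquad i\in\mathcal M. \tag{2.4}$$
The coefficients are evaluated at $i$, and the upper sign belongs to $P_1$. Thus optimal values at rational states can be compared by Tarski's algorithm.

Let $V^{\mathrm w}(x)$ be the infimum in (2.2), for $i=0$, over controls that vanish until the first jump of $\alpha$. This is the cost of waiting.

**Theorem 2.2.** Let $S\subset\{1,2,\dots\}$ be recursively enumerable. There exist a finite set $\mathcal M$, coefficients and rates $q_{ij}$ $(i\ne0)$ satisfying Assumption 1, and rational probability vectors $\mathbf m^0,\mathbf m^1,\mathbf m^2$ on $\mathcal M\setminus\{0\}$, with the following property. For an integer $a\ge1$, put
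$$q_{0j}=58\,\frac{\mathbf m^0_j+a\,\mathbf m^1_j+a^2\,\mathbf m^2_j}{1+a+a^2},\qquad j\neq0.$$
Then, for every $x>0$:

1. if $a\notin S$, then $V(x,0)=V^{\mathrm w}(x)$ and the optimal control vanishes until the first jump;
2. if $a\in S$, then $V(x,0)<V^{\mathrm w}(x)$.

Moreover, $D\equiv1$, the tuple $(A,B,C,d)$ takes at most six values, $d=0$ outside three absorbing regimes, and regime $0$ is never re-entered.

**Corollary 2.3.** No algorithm decides whether two problems satisfying Assumption 1 have the same value $V(1,0)$. No algorithm converts the data into a formula of the ordered field of real numbers that defines $V(1,0)$.

Both statements also hold for the value at $Z(0)=(1,1)^\top$, $\alpha_0=0$, of the homogeneous planar problem
$$dZ=(\mathbf AZ+\mathbf Bu)dt+(\mathbf CZ+\mathbf Du)dW,\qquad \inf_{u\ge0}\mathbb E\int_0^\infty(Z^\top\mathbf QZ+u^2)dt,$$
with rational regime-dependent data satisfying $\mathbf Q\ge I/3$ and $\mathbf A+\mathbf A^\top+\mathbf C^\top\mathbf C\le-2I$.

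**Proof:** Take $S$ non-recursive. Since regime $0$ is never re-entered, $V^{\mathrm w}$ is the value of the same problem with $B(0)=D(0)=0$. Theorem 2.2 gives the first statement, and Tarski's algorithm then gives the second.

For the planar problem, take $Z=(e^{-t}X,e^{-t})^\top$, the control $e^{-t}u$, and
$$\mathbf A=\begin{pmatrix}A-1&0\\0&-1\end{pmatrix},\quad \mathbf B=\binom B0,\quad \mathbf C=\begin{pmatrix}C&0\\0&0\end{pmatrix},\quad \mathbf D=\binom D0,\quad \mathbf Q=\begin{pmatrix}1&-d\\-d&1+d^2\end{pmatrix}.$$
The value is $V(1,0)+\frac12$. The matrix inequalities hold because $|d|\le1$ in the construction of Section 4. $\Box$

The corollary excludes every effectively constructed finite system of algebraic Riccati equations or matrix inequalities for the value, however many auxiliary unknowns it has.

## 3 Rectified exponential polynomials

Let $\mathcal T$ be the $\mathbb Q$-algebra generated by the functions $s$, $\cos(\sqrt q\,s)$ and $\sin(\sqrt q\,s)/\sqrt q$, for $q=1,2,\dots$. It is closed under differentiation. Each $g\in\mathcal T$ has rational derivatives at $0$ and is annihilated by a nonzero rational polynomial in $\partial$ with purely imaginary roots. Hence:

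- $g(s)=\mathbf c^\top e^{Ms}\mathbf b$ with rational $\mathbf b,\mathbf c,M$, where $M$ has purely imaginary spectrum;
- $\partial-\lambda$ maps $\mathcal T$ onto itself for every rational $\lambda\ne0$.

Let $\mathcal K=e^{-r}\mathcal T+e^{-2r}\mathcal T$, and write $(K*h)(s)=\int_0^sK(r)h(s-r)dr$. With $f,g$ ranging over $\mathcal T$ and $K$ over $\mathcal K$, define two spaces of functions on $[0,\infty)$:
$$\mathcal R_0=\operatorname{span}_{\mathbb Q}\{g,\ K*(g(f^+)^5)\},\qquad \mathcal R=\operatorname{span}_{\mathbb Q}\{g,\ g(f^+)^4,\ K*(g(f^+)^4)\}.$$
All these functions are continuous and have polynomial growth.

By the addition formulas, $g(r+s)$ is a finite sum of products $g_1(r)g_2(s)$ with $g_1,g_2\in\mathcal T$. So $\mathcal R_0$ is closed under multiplication by $\mathcal T$. Since $(K*h)'=K(0)h+K'*h$, each $\Phi\in\mathcal R_0$ is $C^2$ and $\Phi,\Phi',\Phi''\in\mathcal R$.

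**Theorem 3.1.** For every recursively enumerable $S\subset\{1,2,\dots\}$ there are $\Phi_0,\Phi_1,\Phi_2\in\mathcal R_0$ and a constant $c$ such that $\Phi^a=\Phi_0+a\Phi_1+a^2\Phi_2$ satisfies, for integers $a\ge1$,
$$\inf_{t\ge0}\Phi^a(t)\ge-c\quad\text{if }a\notin S,\qquad\qquad \inf_{n\in\mathbb N}\Phi^a(2\pi n)=-\infty\quad\text{if }a\in S.$$

The proof uses several sparse trains of pulses. The time elapsed since a pulse of train $j$ represents $\pi x_j$, where $x_j$ is an integer unknown. Independent oscillations guess these times, and convolutions check the guesses.

By the Davis–Putnam–Robinson–Matiyasevich theorem [13], there is an integer polynomial $p(x_1,\dots,x_k)$ such that $a\in S$ exactly when $p(a,x_2,\dots,x_k)=0$ has an integer solution. Writing each unknown as a difference, we may assume that it then has a solution in positive integers.

Fix $\kappa\ge\max\{1,\deg p\}$. For $\xi=(\xi_0,\dots,\xi_k)$, put
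$$\bar p(\xi)=\xi_0^\kappa\,p(\xi_1/\xi_0,\dots,\xi_k/\xi_0),\qquad \Delta_a(\xi)=(\xi_0-3)^2+(a\xi_0-\xi_1)^2+\bar p(\xi)^2.$$
The variable $\xi_0$ stands for $\pi$. Eliminating $\pi$ through a variable confined near $3$ is an idea we recall from [9].

**Lemma 3.2.** There is an integer polynomial $Z(\xi)\ge1$, independent of $a$, with the following property. If $\Delta_a(\xi)<1$ and every $\xi_j$ lies within $3/Z(\xi)$ of $\pi\mathbb Z$, then $a\in S$.

**Proof:** Take $Z=c(1+|\xi|^2)^\kappa$ with $c$ a large integer. Then $Z\ge2(|\xi_1|+3)$, and moving each coordinate of $\xi$ by at most $3/Z(\xi)$ changes $\bar p$ by less than $1$.

Suppose $|\xi_j-\pi x_j|\le3/Z$ with $x_j\in\mathbb Z$. From $|\xi_0-3|<1$ we get $x_0=1$. Next, $\pi^\kappa|p(x_1,\dots,x_k)|=|\bar p(\pi x)|<2$, so $p(x_1,\dots,x_k)=0$. Finally, $a<(|\xi_1|+1)/2$ gives $\pi|a-x_1|<1+3(a+1)/Z<2$. So $x_1=a$. $\Box$

Let $\lambda_1,\dots,\lambda_l$ be square roots of distinct primes, where $l=4(k+1)$. We need a classical quantitative form of Kronecker's theorem, and include a proof.

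**Lemma 3.3.** There is $\sigma>0$ such that, for all large integers $m$ and all $y\in\mathbb R^l$, some integer $n\in[m^2,m^2+m)$ satisfies $\|n\lambda_i-y_i\|\le m^{-\sigma}$ for all $i$.

**Proof:** Let $h\in\mathbb Z^l\setminus\{0\}$ with $|h|_\infty\le H$. The difference between $h\cdot\lambda$ and its nearest integer is a nonzero algebraic integer. It has at most $2^l$ conjugates, each $O(H)$. Taking the norm gives $\|h\cdot\lambda\|^{-1}\le cH^{2^l}$.

The trigonometric polynomial $\Pi(y)=\prod_i\cos^{2H}(\pi y_i)$ has degree $H$ in each variable. Its coefficients are nonnegative with sum $1$, and its constant term is at least $(2H+1)^{-l}$. Summing geometric series, the average of $\Pi(n\lambda-y)$ over $m$ consecutive integers is within $cH^{2^l}/m$ of the constant term.

Take $H=\lfloor m^{1/(2^l+l+1)}\rfloor$. For large $m$, some $n$ has $\Pi(n\lambda-y)\ge\frac12(2H+1)^{-l}$. Since $\cos^{2H}(\pi y)\le e^{-\pi^2H\|y\|^2}$, this gives $\|n\lambda_i-y_i\|^2\le c\log H/H$ for every $i$. $\Box$

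Fix an odd integer $N\ge3$ with $2/N<\sigma$. For $0\le j\le k$, let $\gamma_j=(\lambda_{4j+1},\lambda_{4j+2})$ and
$$E_j(s)=4-2\cos(\lambda_{4j+1}s)-2\cos(\lambda_{4j+2}s),\qquad n_j(s)=sE_j^{(N-1)/2}\big((1-s^2E_j^N)^+\big)^5.$$
With $b(z)=z^{N-1}((1-z^{2N})^+)^5$, this reads
$$n_j(s)=s^{1/N}\,b\big(s^{1/N}E_j(s)^{1/2}\big),\qquad\text{so}\qquad 0\le n_j(s)\le s^{1/N}.$$

The function $v\mapsto\int_{\mathbb R}b(|v+z\gamma_j|)dz$ on $\mathbb R^2$ is continuous. It is constant along lines parallel to $\gamma_j$ and vanishes on those that miss the unit disc. So it attains a maximum $\mu_j>0$ at some point $v_j$.

**Lemma 3.4.** Fix $L>0$.

1. $\limsup_{s\to\infty}\int_s^{s+L}n_j\le\mu_j$.
2. If $s_m\to\infty$ and $s_m\gamma_j\equiv s_m^{-1/N}(v_j+o(1))\pmod{2\pi\mathbb Z^2}$, then the measures $n_j(s_m+r)dr$ on $[-L,L]$ converge weakly to $\mu_j\delta_0$.

**Proof:** The quantity $E_j(s)^{1/2}$ is comparable to $\operatorname{dist}(s\gamma_j,2\pi\mathbb Z^2)$, and their ratio tends to $1$ as that distance tends to $0$. Since $\gamma_j$ has irrational slope, $\operatorname{dist}(r\gamma_j,2\pi\mathbb Z^2)\ge c_L|r|$ for $|r|\le L$, with $c_L>0$.

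Suppose $s_m\to\infty$ and $s_m\gamma_j\equiv s_m^{-1/N}(v+o(1))$ for some $v\in\mathbb R^2$. On $[-L,L]$, the function $n_j(s_m+r)$ then vanishes unless $|r|\le cs_m^{-1/N}$. Substituting $r=s_m^{-1/N}z$ shows that the measures converge to $\big(\int b(|v+z\gamma_j|)dz\big)\delta_0$. This proves (2).

For (1), take intervals of length $L$ tending to infinity on which $n_j$ is not identically zero. Choose a point $s_m$ in each with $n_j(s_m)>0$. Then $s_m^{1/N}\operatorname{dist}(s_m\gamma_j,2\pi\mathbb Z^2)$ is bounded, so the preceding argument applies along a subsequence. $\Box$

**Proof of Theorem 3.1.** Put $\varepsilon=1/(20(k+1))$, and choose rationals $c_j$ with $|c_j\mu_j-1|<\varepsilon$. For $\xi,\omega\in[0,\infty)^{k+1}$, define
$$\psi_j(r;\xi,\omega)=2y-y^2\Big[1+Z(\xi)^2\big((r-\xi_j)^2+\sin^2r\big)\Big],\qquad y=\omega_je^{-r}.$$
This is a polynomial in $(\xi,\omega)$ with coefficients in $\mathcal K$. Maximizing over $y$ gives $\psi_j\le1$, and also
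$$\psi_j\le\tfrac12\ \text{ for all } r,\quad\text{if }\operatorname{dist}(\xi_j,\pi\mathbb Z)>3/Z(\xi). \tag{3.1}$$
Indeed, $\operatorname{dist}(\xi_j,\pi\mathbb Z)\le|r-\xi_j|+\frac\pi2|\sin r|\le2((r-\xi_j)^2+\sin^2r)^{1/2}$.

The guesses are
$$\xi_j(t)=\frac{1+\cos(\lambda_{4j+3}t)}{1-\cos(\lambda_{4j+3}t)},\qquad \omega_j(t)=\frac{1+\cos(\lambda_{4j+4}t)}{1-\cos(\lambda_{4j+4}t)}.$$
Let $\Omega(t)$ be the product of their $2(k+1)$ denominators, and set
$$\Phi^a(t)=t\,\Omega(t)^J\Big[k+\tfrac34+\Delta_a(\xi(t))-\sum_{j=0}^kc_j\int_0^t\psi_j(r;\xi(t),\omega(t))\,n_j(t-r)\,dr\Big]. \tag{3.2}$$
Here $J\ge1$ is large enough to clear all denominators. Then $\Phi^a$ is quadratic in $a$, with coefficients in $\mathcal R_0$. By continuity, it suffices to consider $t$ with $\Omega(t)\ne0$.

*Case $a\notin S$.* We claim there is $t_0$, independent of $\xi$ and $\omega$, such that for $t\ge t_0$ and $\vartheta\in\{\frac12,1\}$,
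$$\sup_r\psi_j\le\vartheta\quad\Longrightarrow\quad\int_0^{t/2}\psi_j(r)\,n_j(t-r)\,dr\le(\vartheta+\varepsilon)\mu_j. \tag{3.3}$$
This is trivial if $\omega_j=0$. Otherwise put $r_0=\log(\omega_j/2)$. Then $\psi_j\le0$ for $r\le r_0$, and $\psi_j\le4e^{-(r-r_0)}$ for $r>r_0$. Divide $(r_0,\infty)$ into intervals of length $L$. By Lemma 3.4(1), the integral is at most
$$\Big(\vartheta+\frac4{e^L-1}\Big)(\mu_j+o(1))$$
as $t\to\infty$, uniformly in $\xi$ and $\omega$. Choosing $L$ large proves (3.3).

Now let $t\ge t_0$, and truncate the integrals in (3.2) at $t/2$.

- If $\Delta_a\ge1$, their weighted sum is at most $(k+1)(1+\varepsilon)^2<k+\frac74$.
- If $\Delta_a<1$, Lemma 3.2 and (3.1) allow $\vartheta=\frac12$ for at least one $j$. The sum is then at most $(1+\varepsilon)(k+\frac12+(k+1)\varepsilon)<k+\frac34$.

In both cases the truncated bracket is positive. On the remaining range $r>t/2$, use $\psi_j\le2\omega_je^{-r}$ and the boundedness of $\Omega^J\omega_j$. This gives $\Phi^a(t)\ge-ct(1+t)e^{-t/2}$.

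For $t\le t_0$, use $\psi_j\le1$ and $\Delta_a\ge0$. None of the resulting bounds depends on $a$.

*Case $a\in S$.* Take a positive integer zero of $p$ with $x_1=a$, and put $x_0=1$. Let $\xi_j^*=\pi x_j$ and $\omega_j^*=e^{\xi_j^*}$. By Lemma 3.3, there are $t_m\in2\pi\mathbb N$ with $t_m\sim2\pi m^2$ such that $\xi(t_m)\to\xi^*$, $\omega(t_m)\to\omega^*$ and, for every $j$,
$$(t_m-\xi_j^*)\gamma_j\equiv(2\pi m^2)^{-1/N}v_j+O(m^{-\sigma})\pmod{2\pi\mathbb Z^2}.$$
Since $\sigma>2/N$, Lemma 3.4(2) shows that $n_j(t_m-r)dr\to\mu_j\delta_{\xi_j^*}$ on $[0,L]$ for every $L>\xi_j^*$.

The kernels $\psi_j(\cdot\,;\xi(t_m),\omega(t_m))$ converge locally uniformly and are bounded in absolute value by $ce^{-r/2}$. By Lemma 3.4(1), $n_j$ has uniformly bounded mass on unit intervals. Hence the $j$th integral in (3.2) tends to $\mu_j\psi_j(\xi_j^*;\xi^*,\omega^*)=\mu_j$.

The bracket therefore tends to a number less than
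$$k+\tfrac34+(\pi-3)^2-(k+1)(1-\varepsilon)<0.$$
As $\Omega(t_m)$ has a positive limit, $\Phi^a(t_m)\to-\infty$. $\Box$

## 4 Attainable value functions

From now on $D\equiv1$, and each regime has one of the following types.

| Type | $A$ | $C$ | $(B,d)$ | Total exit rate |
|---|---|---|---|---|
| absorbing | $0$ | $0$ | $(0,0)$, $(0,-1)$, $(2,1)$ or $(-2,1)$ | $0$ |
| decaying | $-1$ | $0$ | $(0,0)$ | positive |
| hedging | $-1/2$ | $1$ | $(-1,0)$ | $58$ |

A *system* is a finite set of such regimes, with a rational generator and a rational initial distribution $\mathbf m$. Its *value* is $U=\sum_i\mathbf m_iV(\cdot,i)$.

A function $w:\mathbb R\to\mathbb R$ is *attainable* if $Px^2+c+\theta w(x)$ is the value of a system, for some real $c$ and some rational $P\ge0$ and $\theta>0$. By convexity of values, attainable functions are locally Lipschitz.

We use the abbreviations
$$\langle g\rangle_\nu(x)=x^{-\nu}g(\log x)\ \ (x\ge1),\qquad \varrho(x)=(x\vee1)^{-8},\qquad \varphi(x)=((1-x)^+)^2,$$
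and we extend $\langle g\rangle_\nu$ by zero to $x<1$. We also define
$$\mathcal Hv=xv''-v',\qquad \mathcal Lv=60v-\tfrac12x\,\mathcal Hv.$$
The operator $\mathcal H$ annihilates $1$ and $x^2$.

**Theorem 4.1.** For every $\Phi\in\mathcal R$ there is an attainable $w$ such that $w=\langle\Phi\rangle_8+O(x^{-8})$ as $x\to+\infty$.

### 4.1 Absorbing and decaying regimes

**Lemma 4.2.** Attainable functions are closed under addition and under multiplication by nonnegative rationals. The constant $\theta$ can be replaced by any smaller positive rational, with $P$ remaining bounded. Both $\varphi$ and $-\varphi$ are attainable.

**Proof:** Apply Remark 2.1 to $X-d$ in an absorbing regime. Equation (2.4) becomes $1-2P=0$ or $1-2P-4P^2/(1+P)=0$. The nonnegative roots are $\frac12$ and $\frac13$. So the four absorbing regimes have values
$$\tfrac12x^2,\qquad \tfrac12(x+1)^2,\qquad \tfrac12(x-1)^2-\tfrac16\varphi,\qquad \tfrac13(x-1)^2+\tfrac16\varphi.$$
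Disjoint unions of systems give all rational convex combinations of values. Together with the value $\frac12x^2$, this proves the first two statements. Mixing the third or fourth value with the second gives $\frac12(x^2+1)-\frac1{12}\varphi$ and $\frac25(x^2+1)+\frac1{10}\varphi$. $\Box$

The next proof uses the invariant polytope technique from the theory of positive realizations and phase-type distributions; see O'Cinneide [14].

**Lemma 4.3.** Let $K(r)=\mathbf c^\top e^{Mr}\mathbf b$ have rational data. Suppose the eigenvalues of $M$ have real part less than $-\beta$, where $\beta\ge2$ is an integer. Then $K=K_+-K_-$, with $0\le K_\pm(r)\le ce^{-(\beta+\varepsilon)r}$ for some $\varepsilon>0$, in such a way that
$$x\longmapsto\int_0^\infty\big[K_+(r)w_+(xe^{-r})+K_-(r)w_-(xe^{-r})\big]dr$$
is attainable whenever $w_+$ and $w_-$ are.

**Proof:** For small rational $h>0$, the matrix $I+h(M+\beta I)$ is a strict contraction in some norm. Approximate the unit ball by a polytope with rational vertices $z_1,\dots,z_n$ and with $0$ in its interior. Then
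$$(I+h(M+\beta I))z_i=\sum_js_{ij}z_j$$
for rationals $s_{ij}\ge0$ with $\sum_js_{ij}<1$.

The matrix $T=((s_{ij})-I)/h-\beta I$ has nonnegative off-diagonal entries and row sums less than $-\beta$. It satisfies $Mz_i=\sum_jT_{ij}z_j$. Write $\mathbf b$ as a positive rational multiple of a rational convex combination of the $z_i$. This gives $K(r)=\mathbf m^\top e^{Tr}\eta$, with $\mathbf m$ a rational probability vector and $\eta$ rational. Put $K_\pm(r)=\mathbf m^\top e^{Tr}\eta^\pm$.

Create $n$ decaying regimes, with initial distribution $\mathbf m$ and rates $T_{ij}$ for $i\ne j$. From regime $j$, let the chain leave this block at rate $e_j=-2-\sum_iT_{ji}>0$ and enter a system with value
$$U_j=P_jx^2+c_j+\theta(\eta_j^+w_++\eta_j^-w_-)/e_j.$$
Lemma 4.2 provides these systems with a common $\theta$. The generator restricted to the block is $T+2I$.

Inside the block, $X(t)=xe^{-t}+\int_0^te^{-(t-s)}u\,dW$. Given the whole path of $\alpha$, its conditional mean is $xe^{-t}$. By (2.3) and Jensen's inequality, the zero control is optimal until the chain leaves the block. The value is therefore
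$$\sum_j\int_0^\infty(\mathbf m^\top e^{Tr})_j\big[x^2e^{-2r}+e_jU_j(xe^{-r})\big]dr.$$
This has the required form. The coefficient of $x^2$ is rational because $(2I-T)^{-1}$ is. $\Box$

In particular, for $K$ as in Lemma 4.3, both signs of
$$w_K(x)=\int_0^\infty K(r)\varphi(xe^{-r})dr$$
are attainable. Since $\varphi''=\mathcal H\varphi=2\cdot\mathbf 1_{\{x<1\}}$ for $x\neq1$, we have $w_K\in C^2(\mathbb R)$ and
$$w_K''(x)=2\int_{\log(x\vee1)}^\infty K(r)e^{-2r}dr,\qquad \mathcal Hw_K(x)=2\int_{\log(x\vee1)}^\infty K(r)e^{-r}dr. \tag{4.1}$$
Both functions are bounded and Lipschitz.

**Lemma 4.4.** For $g\in\mathcal T$ and an integer $\nu\ge3$, there is $K$ as in Lemma 4.3 such that $w_K=\langle g\rangle_\nu$ on $[1,\infty)$.

**Proof:** Write $e^{-\nu s}g(s)=\mathbf c^\top e^{Ms}\mathbf b$, where the eigenvalues of $M$ have real part $-\nu$. For $s\ge0$,
$$w_K(e^s)=\int_0^\infty K(s+y)(1-e^{-y})^2dy.$$
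Also $\int_0^\infty e^{My}(1-e^{-y})^2dy=-2[M(M-I)(M-2I)]^{-1}$. So we may take $K(r)=-\frac12\mathbf c^\top e^{Mr}M(M-I)(M-2I)\mathbf b$. $\Box$

### 4.2 Hedging regimes

Consider a new hedging regime that jumps at rate $58$ into a system with value $U$. Put $F=x^2+58U$. Before the jump, a control agrees with a process predictable for the filtration of $W$. By (2.3), the value in this regime is
$$\widehat V(x)=\inf_{u\ge0}\widehat J(x,u),\qquad \widehat J(x,u)=\mathbb E\int_0^\infty e^{-60t}\big[F(X)+u^2\big]dt,$$
where $dX=(-\frac12X-u)dt+(X+u)dW$ and $\mathbb E\int_0^\infty e^{-60t}u^2dt<\infty$. We have $\mathbb EX(t)^2=x^2+\mathbb E\int_0^tu^2ds$, so $e^{-60t}\,\mathbb EX(t)^2\to0$.

Let $v$ have at most quadratic growth and a locally absolutely continuous derivative. Define
$$\Xi_v(x,u)=F(x)-\mathcal Lv(x)+u\,\mathcal Hv(x)+\big(1+\tfrac12v''(x)\big)u^2.$$
Whenever $\Xi_v(X,u)$ has a constant sign, Itô's formula, localization and monotone convergence give
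$$\widehat J(x,u)=v(x)+\mathbb E\int_0^\infty e^{-60t}\,\Xi_v(X,u)\,dt. \tag{4.2}$$

Without control, $X(t)=xe^{W(t)-t}$. Its resolvent is
$$\mathcal Gw(x)=\int_{\mathbb R}G(r)w(xe^{-r})dr,\qquad G(r)=\tfrac1{11}e^{r-11|r|}.$$
For continuous $w$ of at most quadratic growth, $\mathcal Gw$ is $C^2$ away from $0$ and $\mathcal L\mathcal Gw=w$. Equivalently,
$$x\,\mathcal H\mathcal Gw=120\,\mathcal Gw-2w. \tag{4.3}$$
In the variable $s=\log x$, we have $x\mathcal H=\partial(\partial-2)$ and $\mathcal L=-\frac12(\partial+10)(\partial-12)$. We use two consequences.

**(G1)** If $|w|\le c(x\vee1)^{-\beta}$ on $(0,\infty)$ with $0\le\beta<10$, then $\mathcal Gw$ and $x(\mathcal Gw)'$ are $O(x^{-\beta})$ as $x\to+\infty$. If $w$ is continuous, so is $x^2(\mathcal Gw)''$. This follows from $\int(G+|G'|)e^{\beta r}dr<\infty$ and (4.3).

**(G2)** If $w$ is bounded on $(0,\infty)$ and $w=\mathcal Lv$ on $(1,\infty)$ for a bounded $C^2$ function $v$, then $\mathcal Gw=v+cx^{-10}$ there. Indeed, the difference is a bounded combination of $x^{-10}$ and $x^{12}$.

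The next lemma is where the constraint $u\ge0$ produces a positive part.

**Lemma 4.5.** For every $f\in\mathcal T$, some attainable function equals $-\mathcal G\langle(f^+)^2\rangle_8+O(x^{-8})$ as $x\to+\infty$.

**Proof:** Choose $g\in\mathcal T$ with $(\partial-3)(\partial-5)g=-f$, so that $\mathcal H\langle g\rangle_3=-\langle f\rangle_4$ on $(1,\infty)$. By Lemma 4.4, choose $w=w_K$ equal to $\mathcal L\langle g\rangle_3$ there. Put $v_0=\mathcal Gw$ and $h=\mathcal Hv_0$.

By (4.1), $v_0\in C^2(\mathbb R)$, and both $v_0''$ and $h$ are bounded and Lipschitz. By (G2), $v_0=\langle g\rangle_3+cx^{-10}$ on $(1,\infty)$. Consequently, as $x\to+\infty$,
$$v_0''=O(x^{-4}),\qquad (h^-)^2=\langle(f^+)^2\rangle_8+O(x^{-14})=O(x^{-7}). \tag{4.4}$$

Let $0\le\chi\le1$ be Lipschitz, with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. Put
$$v_1=\mathcal G\big(\chi(h^-)^2\big),\qquad \zeta=\mathcal G\varrho.$$
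Each is constant on $(-\infty,0]$ and has the form $c+c'x^{12}$ on $[0,\frac12]$. By (4.3), each is therefore $C^2$ on $\mathbb R$, with locally Lipschitz second derivative. By (G1),
$$|v_1''|+|\mathcal Hv_1|+|\zeta|+|\zeta''|+|\mathcal H\zeta|\le c\varrho\quad\text{on }\mathbb R.$$

By Lemma 4.2, we can choose the system after the jump so that $F=60(Px^2+c_0)+\theta w$. Here $\theta>0$ is an arbitrarily small rational, and $P>0$ is rational and bounded as $\theta\to0$. Set $\kappa=1+\sup h^2$ and
$$v_\pm=Px^2+c_0+\theta v_0-\frac{\theta^2}{4(1+P)}v_1\pm\kappa\theta^2\zeta.$$
Uniformly on $\mathbb R$, as $\theta\to0$,
$$\mathcal Hv_\pm=\theta h+O(\theta^2\varrho),\qquad v_\pm''=2P+\theta v_0''+O(\theta^2\varrho).$$
Also $(h^-)^2|v_0''|\le c\varrho$ by (4.4). For small $\theta$ we thus obtain
$$
\begin{aligned}
\min_{u\ge0}\Xi_{v_\pm}(\cdot,u)
&=\frac{\theta^2\chi(h^-)^2}{4(1+P)}\mp\kappa\theta^2\varrho-\frac{((\mathcal Hv_\pm)^-)^2}{4+2v_\pm''}\\
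&=\theta^2\Big[\mp\kappa\varrho-\frac{(1-\chi)(h^-)^2}{4(1+P)}+O(\theta\varrho)\Big].
\end{aligned}
$$
Since $\varrho=1$ wherever $\chi\ne1$, we can fix $\theta$ so that this is nonnegative for $v_-$ and nonpositive for $v_+$.

Now apply (4.2). For $v_-$, use an arbitrary control. For $v_+$, use the minimizing feedback $(\mathcal Hv_+)^-/(2+v_+'')$, which is bounded and locally Lipschitz. This gives $v_-\le\widehat V\le v_+$. By (4.4) and (G1),
$$\widehat V=Px^2+c_0+\theta\langle g\rangle_3-\frac{\theta^2}{4(1+P)}\,\mathcal G\langle(f^+)^2\rangle_8+O(x^{-8}).$$
Lemmas 4.2 and 4.4 let us cancel the term $\theta\langle g\rangle_3$ and rescale by a positive rational. $\Box$

**Proof of Theorem 4.1.** Let $\mathcal A$ be the set of functions $w$ on $[1,\infty)$ such that each of $w$ and $-w$ agrees with an attainable function up to $O(x^{-8})$. By Lemma 4.2, it is a vector space over $\mathbb Q$. By Lemma 4.4, it contains $\langle g\rangle_8$ for all $g\in\mathcal T$. Below, $f,g\in\mathcal T$.

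*Step 1: $\mathcal G\langle(f^+)^2\rangle_8\in\mathcal A$.* One sign is Lemma 4.5. For the other, write $(f^+)^2=f^2-((-f)^+)^2$. Solve $-\frac12(\partial+2)(\partial-20)g_1=f^2$ in $\mathcal T$. By (G2), $\mathcal G\langle f^2\rangle_8=\langle g_1\rangle_8+O(x^{-10})$. Now apply Lemma 4.5 to $-f$.

*Step 2: $\mathcal G\langle g(f^+)^2\rangle_8\in\mathcal A$.* Choose a rational polynomial $z\ge|g|$ on $[0,\infty)$. Then
$$4g=(z+1+g)^2-(z+1-g)^2-(z+g)^2+(z-g)^2.$$
Each of the four bases $g_i$ is nonnegative on $[0,\infty)$, so $g_i^2(f^+)^2=((g_if)^+)^2$ there. Step 1 applies.

*Step 3: $\langle g(f^+)^4\rangle_8\in\mathcal A$.* The function $g(f^+)^4$ is $C^2$. Differentiation gives $\mathcal L\langle g(f^+)^4\rangle_8=\langle\tilde g(f^+)^2\rangle_8$ on $(1,\infty)$, for some $\tilde g\in\mathcal T$. Use Step 2 and (G2).

*Step 4: convolutions.* Let $\Phi=g(f^+)^4$ and $K\in\mathcal K$. By Step 3 and continuity, there are attainable $w_\pm$ with $w_\pm=\pm\langle\Phi\rangle_8+O(\varrho)$ on $(0,\infty)$. Apply Lemma 4.3 to the kernel $e^{-8r}K(r)$, with $\beta=8$. The main term is $\langle K*\Phi\rangle_8$. The error is at most
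$$c\int_0^\infty e^{-(8+\varepsilon)r}(xe^{-r})^{-8}dr=O(x^{-8}).$$
The same holds for $-K$. Hence $\langle K*\Phi\rangle_8\in\mathcal A$, and all generators of $\mathcal R$ are covered. $\Box$

## 5 Optimality of waiting

Regime $0$ will be a hedging regime. In the notation of Section 4.2, the cost of waiting is $V^{\mathrm w}=\mathcal GF$. By (4.2), $\mathcal HV^{\mathrm w}$ is the marginal cost of using the control.

**Lemma 5.1.** Let $v=\mathcal GF$.

1. If $\mathcal Hv\ge0$ on $(0,\infty)$, then for every $x>0$ we have $\widehat V(x)=v(x)$, and the optimal control vanishes until the first jump.
2. Otherwise, $\widehat V(x)<v(x)$ for every $x>0$.

**Proof:** (1) A control may drive the state below zero, so we extend $v$ suitably. Let $\tilde F=F$ on $[0,\infty)$ and $\tilde F(x)=F(0)+F'(0+)x$ for $x<0$. Since $F$ is convex, $\tilde F$ is convex and $\tilde F\le F$.

The function $\tilde v=\mathcal G\tilde F$ is convex, equals $v$ on $[0,\infty)$ and is affine on $(-\infty,0]$. It is differentiable at $0$ and $C^2$ elsewhere, so its derivative is locally absolutely continuous. Set $\tilde v''(0)=0$.

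On $(0,\infty)$ we have $(v'/x)'=\mathcal Hv/x^2\ge0$. Thus $v'(x)\le xv'(1)$ for $0<x\le1$, and so $\tilde v'(0)\le0$. It follows that $\mathcal H\tilde v=-\tilde v'(0)\ge0$ on $(-\infty,0]$.

Therefore $\Xi_{\tilde v}(x,u)\ge u^2$ for all real $x$ and all $u\ge0$. For $x>0$, (4.2) gives
$$\widehat J(x,u)\ge v(x)+\mathbb E\int_0^\infty e^{-60t}u^2dt.$$
Since $\widehat J(x,0)=v(x)$, this proves (1).

(2) Choose a smooth function $\chi\ge0$, not identically zero, with compact support in $\{x>0:\mathcal Hv(x)<0\}$. Use the feedback $u=\varepsilon\chi(X)$. The state stays in $(0,\infty)$ and is a nondegenerate diffusion there. So it spends positive expected time in $\{\chi>0\}$.

For small $\varepsilon>0$, the quantity
$$\Xi_v(x,\varepsilon\chi)=\varepsilon\chi\big[\mathcal Hv+\varepsilon\chi(1+\tfrac12v'')\big]$$
is negative on $\{\chi>0\}$ and zero elsewhere. Apply (4.2). $\Box$

It remains to make $\mathcal HV^{\mathrm w}$ reproduce the functions of Theorem 3.1. Put $\mathcal P=(\partial-8)(\partial-10)$, so that $\mathcal H\langle\Psi\rangle_8=\langle\mathcal P\Psi\rangle_9$ on $(1,\infty)$. We do not need to solve $\mathcal P\Psi=\Phi$ exactly.

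**Lemma 5.2.** For each $\Phi\in\mathcal R_0$ there is $\Psi\in\mathcal R_0$ such that $\mathcal P\Psi\ge\Phi-c$ on $[0,\infty)$ and $\mathcal P\Psi=\Phi$ on $2\pi\mathbb N$.

**Proof:** Direct differentiation gives
$$\mathcal P[(1-\cos s)\Phi]=\Phi\cos s+2\sin s\,(\Phi'-9\Phi)+(1-\cos s)\mathcal P\Phi.$$
By polynomial growth, this differs from $\Phi$ by at most $c(1+s)^n\sqrt{1-\cos s}$, for some integer $n$.

Choose $\Theta\in\mathcal T$ with $\mathcal P\Theta=(1+s)^{2n}(1-\cos s)$, and put $\Psi=(1-\cos s)\Phi+\Theta$. Both claims follow, since $y^2-cy\ge-c^2/4$. $\Box$

**Proof of Theorem 2.2.** Take $\Phi_0,\Phi_1,\Phi_2$ from Theorem 3.1 and corresponding $\Psi_0,\Psi_1,\Psi_2$ from Lemma 5.2. Since $60\Psi_i-\frac12\mathcal P\Psi_i\in\mathcal R$, Theorem 4.1 gives attainable functions
$$w_i=\mathcal L\langle\Psi_i\rangle_8+O(x^{-8}).$$
By (G1) and (G2), $\mathcal Gw_i=\langle\Psi_i\rangle_8+O(x^{-8})$. Then (4.3) yields
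$$x^9\,\mathcal H\mathcal Gw_i(x)=(\mathcal P\Psi_i)(\log x)+O(1),\qquad x\ge1. \tag{5.1}$$

Each $w_i$ is locally Lipschitz, and bounded on $(0,\infty)$. So $|w_i(y)-w_i(0)|\le cy$ for all $y>0$. Since $\int G=1/60$ and $\int G(r)e^{-r}dr<\infty$, (4.3) shows that $\mathcal H\mathcal Gw_i$ is bounded on $(0,1]$.

Put $w^a=(w_0+aw_1+a^2w_2)/(1+a+a^2)$. Combining (5.1), Lemma 5.2 and Theorem 3.1 gives:

- if $a\notin S$, then $\mathcal H\mathcal Gw^a\ge-c(x\vee1)^{-9}$ on $(0,\infty)$, with $c$ independent of $a$;
- if $a\in S$, then $x^9\mathcal H\mathcal Gw^a$ is unbounded below on $[1,\infty)$.

We absorb the constant $c$ with one more attainable function. Let $w_*=w_K$ with $K(r)=e^{-8r}$. By (4.1), $\mathcal Hw_*=\frac29(x\vee1)^{-9}$. Moreover,
$$\mathcal H\mathcal Gw_*(x)=\int_{\mathbb R}G(r)e^{-r}(\mathcal Hw_*)(xe^{-r})\,dr.$$
Restricting to $r>0$ bounds this below by a positive multiple of $(x\vee1)^{-9}$. Since $\int G(r)e^{8r}dr<\infty$, it is also $O(x^{-9})$ as $x\to+\infty$. Hence there is a positive integer $\kappa$, independent of $a$, such that
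$$\mathcal H\mathcal G(w^a+\kappa w_*)\ge0\ \text{ on }(0,\infty)\quad\Longleftrightarrow\quad a\notin S. \tag{5.2}$$

By Lemma 4.2, there are three systems with values $P_ix^2+c_i+\theta(w_i+\kappa w_*)$, $i=0,1,2$, and a common $\theta$. Take their disjoint union, and let $\mathbf m^0,\mathbf m^1,\mathbf m^2$ be their initial distributions. Identify absorbing regimes with the same coefficients, which changes no value. Add a hedging regime $0$ with the rates stated in the theorem.

Then $F$ is the sum of $58\theta(w^a+\kappa w_*)$ and a linear combination of $1$ and $x^2$. The operator $\mathcal H\mathcal G$ annihilates that combination, so
$$\mathcal HV^{\mathrm w}=58\,\theta\,\mathcal H\mathcal G(w^a+\kappa w_*)\quad\text{on }(0,\infty).$$
Statements (1) and (2) now follow from (5.2) and Lemma 5.1. The remaining assertions hold by construction. $\Box$

## 6 Tracking a market index

We consider benchmark tracking, in the spirit of Yao, Zhang and Zhou [18], with regime switching and no short selling. There is a bond with rate $r(\alpha_t)$ and one stock with excess return $b(\alpha_t)$ and unit volatility. An investor holding the amount $\pi\ge0$ in the stock has wealth $Y$, and $I$ is a market index:
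$$dY=(rY+b\pi)dt+\pi\,dW,\qquad dI=I(\mu\,dt+\nu\,dW),\qquad Y(0)=I(0)=1,\quad\alpha_0=0.$$
Among predictable $\pi\ge0$ with $\mathbb E\int_0^\infty e^{-4t}\pi^2dt<\infty$, the investor minimizes
$$\mathbb E\int_0^\infty e^{-4t}\big[(Y-d(\alpha_t)I)^2+\pi^2\big]dt.$$

**Corollary 6.1.** For rational regime-dependent data with $d(i)\in\{-1,0,1\}$, no algorithm decides whether it is optimal to hold no stock until the first switch. This remains true when restricted to problems that have finite value and a unique optimal portfolio.

**Proof:** Take the coefficients of Theorem 2.2 for a non-recursive $S$, and put
$$r=1+A+\tfrac12C^2,\qquad b=B+C,\qquad \mu=1-\tfrac12C^2,\qquad \nu=-C.$$
Then $e^{-2t}I^2$ is the stochastic exponential of $-2\int C\,dW$. Use it as a density on each finite horizon. Under the new measure, $\widetilde W=W+2\int C\,dt$ is a Brownian motion independent of $\alpha$, and the law of $\alpha$ is unchanged. The pairs $(W,\alpha)$ and $(\widetilde W,\alpha)$ generate the same filtration.

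By Itô's formula, $X=Y/I$ and $u=\pi/I$ satisfy
$$dX=(AX+Bu)dt+(CX+u)d\widetilde W.$$
On each finite horizon, the investor's cost equals the cost in (2.2) under the new measure. By monotone convergence the two problems are equivalent, and Theorem 2.2 applies with $x=1$. $\Box$

## 7 Concluding remarks

For constant coefficients, the scalar homogeneous problem of [6] is algebraically solvable. A regime-dependent target, or a second state variable, makes exact comparison of optimal values undecidable. This happens although the problem is stable and strictly convex and has a unique optimal control.

The result concerns exact questions and does not obstruct numerical approximation. The number of regimes is independent of the input $a$, but it is very large and we have not estimated it. The construction uses a reducible chain, and both state and control enter the diffusion coefficient.

We leave open whether the problem is undecidable (1) for irreducible chains; (2) for a scalar state with $C\equiv0$; (3) for a homogeneous cost with the control restricted to a bounded interval, another direction proposed in [6].
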